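# A SHORT PROOF OF STRONG REGULARITY FOR DISCRETE THREE-DIMENSIONAL CONTACT PROBLEMS WITH SMALL COULOMB FRICTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discretized Signorini problem with Coulomb friction in three dimensions. The contact conditions are imposed at the nodes, and the data depend smoothly on a design variable from a compact convex set. Beremlijski, Haslinger, Kočvara, Kučera, and Outrata proved that for a small friction coefficient $\mathcal F$ this problem is uniquely solvable and strongly regular, and that its solution is a Lipschitz function of the design. We obtain all three assertions from one explicit contraction, without an auxiliary friction problem or an implicit function theorem. If the stiffness matrices are symmetric with eigenvalues in $[\gamma_1,\gamma_2]\subset(0,\infty)$, the proof works for $\mathcal F<2\sqrt{\gamma_1\gamma_2}/(\gamma_2-\gamma_1)$, which includes the original range $\mathcal F<\gamma_1/\gamma_2$. An algebraic example shows that no larger bound in terms of $\gamma_1,\gamma_2$ alone is possible.

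**Key words.** contact problems, Coulomb friction, strong regularity, shape optimization

**AMS subject classifications.** 49J40, 49Q10, 74M10

## 1. Introduction and preliminaries.

The implicit programming approach to contact shape optimization treats the equilibrium state as a function of the design. For this purpose the state has to be unique and to vary in a Lipschitz way. Under Coulomb's law these properties are not automatic, because the slip bound depends on the unknown contact pressure and the problem is not monotone. For discretized problems with small friction they were established in [3] in two dimensions and by Beremlijski et al. [4] in three. The main stability result of the latter paper, [4, Theorem 3.13], also asserts strong regularity, on which its sensitivity analysis is built. Our aim is to give a short, self-contained proof of this theorem, including existence and uniqueness.

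The proof in [4] goes through the problem with given (Tresca) friction; see also [7, 11]. One first solves a mixed form of that problem and estimates its displacements and multipliers, the latter by an inf-sup condition. One then shows that the mapping from slip bounds to multipliers is a contraction and transfers the load estimates to its fixed point. A shift of the unknowns turns perturbations of the gap into loads. Finally, the dependence on the design is deduced from the implicit function theorem of [5, 14].

We replace this chain by a single equation for the displacement, in which the stiffness matrix, the load, and the gap all appear explicitly. Its only nonlinear part is a mapping $R$ given by a formula at each node. The key observation (Lemma 3.2) is that $R$ has Lipschitz constant $\sqrt{1+\mathcal F^2}$. Banach's theorem then gives existence and uniqueness, and the triangle inequality handles all perturbations at once.

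Fixed point equations of this kind are not new. Composing a projection with a gradient step is the classical method of Lions and Stampacchia [12], and projection forms of the contact laws are due to Alart and Curnier [1]. Two papers are closest to ours.

- Khenous, Pommier, and Renard [8] obtain uniqueness from a projection mapping on the contact stresses, which contracts when both its step parameter and $\mathcal F$ are small; see also [10]. That mapping contains the solution operator of the elasticity system.
- Gfrerer, Mandlmayr, Outrata, and Valdman [6] formulate the problem in displacements only. They use the resolvent of the contact law in the approximation step of a local Newton method. Our $R$ is that resolvent, and Lemma 3.1 is an instance of their reformulation [6, (5.17)].

What we add is the estimate of $R$ with the above constant, the resulting direct proof of the whole theorem, and the optimal threshold which comes with it.

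Section 2 states the discrete problem. Section 3 contains the proof. Section 4, which the proof does not need, shows that the threshold is optimal.

Throughout, $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. For real $t$ we put $t^\pm=\max\{\pm t,0\}$, so that $t=t^+-t^-$. The symbols $\partial$ and $N$ stand for the subdifferential and the normal cone of convex analysis. In particular, $\partial\|z\|$ equals $\{z/\|z\|\}$ if $z\ne0$ and the closed unit ball if $z=0$.

Let $G$ be continuously differentiable and $Q$ set-valued. Following [5, 14], the generalized equation (GE)

$$0\in G(\alpha,y)+Q(y)\tag{1.1}$$

is called *strongly regular* at a solution $(\bar\alpha,\bar y)$ if $\bar y$ has a neighborhood in which, for every $\xi$ near $0$, the inclusion

$$\xi\in G(\bar\alpha,\bar y)+\nabla_yG(\bar\alpha,\bar y)(y-\bar y)+Q(y)\tag{1.2}$$

has exactly one solution $y$, and this solution is a Lipschitz function of $\xi$.

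## 2. Setting of the problem.

We use the algebraic model of [4, section 3], with $n$ degrees of freedom and $p$ contact nodes. A vector $v\in\mathbb R^n$ is split as $v=(v_0,v_t,v_\nu)$. Here $v_t^i\in\mathbb R^2$ and $v_\nu^i\in\mathbb R$ are the tangential and normal components at the $i$th contact node, and $v_0$ collects the remaining components. The vectors $v_t$ and $v_\nu$ are written $Tv$ and $\boldsymbol Nv$ in [4]. For a friction coefficient $\mathcal F>0$ put

$$j(v_t,\lambda)=\mathcal F\sum_{i=1}^p\lambda^i\|v_t^i\|.$$

Fix $0<\gamma_1\le\gamma_2$. By *admissible data* we mean a triple $(A,L,a)$ consisting of a symmetric $n\times n$ stiffness matrix $A$ with eigenvalues in $[\gamma_1,\gamma_2]$, a load $L\in\mathbb R^n$, and a gap $a\in\mathbb R^p$. No sign condition is imposed on $a$.

DEFINITION 2.1. *A solution of the contact problem with data $(A,L,a)$ is a pair $(u,\lambda)\in\mathbb R^n\times\mathbb R^p_+$ such that*

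$$\left.\begin{aligned}
&\langle Au-L,v-u\rangle+j(v_t,\lambda)-j(u_t,\lambda)\ge\langle\lambda,v_\nu-u_\nu\rangle&&\forall v\in\mathbb R^n,\\
&\langle\mu-\lambda,u_\nu+a\rangle\ge0&&\forall\mu\in\mathbb R^p_+.
\end{aligned}\right\}\tag{$\mathcal P$}$$

Introduce the reaction $r$ and the shifted displacement $w$ by

$$r=Au-L,\qquad w=u+\tilde a,\qquad\text{where }\tilde a=(0,0,a).$$

Both inequalities in $(\mathcal P)$ are separable. Varying one block of $v$ or $\mu$ at a time, we see that $(\mathcal P)$ is equivalent to the following conditions, with $i=1,\dots,p$:

$$r_0=0,\qquad r_\nu=\lambda,\tag{2.1}$$

$$w_\nu^i\ge0,\qquad\lambda^i\ge0,\qquad w_\nu^i\lambda^i=0,\tag{2.2}$$

$$-r_t^i\in\mathcal F\lambda^i\,\partial\|w_t^i\|.\tag{2.3}$$

Strong regularity refers to the problem reduced to the contact components $u_c=(u_t,u_\nu)$. The equation $r_0=0$ means that $u_0=A_{00}^{-1}(L_0-A_{0c}u_c)$. It gives $r_c=\hat Au_c-\hat L$, where

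$$\hat A=A_{cc}-A_{c0}A_{00}^{-1}A_{0c},\qquad\hat L=L_c-A_{c0}A_{00}^{-1}L_0.$$

Hence the solutions of $(\mathcal P)$ correspond one-to-one to the solutions $y=(u_t,u_\nu,\lambda)$ of

$$\left.\begin{aligned}
0&\in(\hat Au_c-\hat L)_t+\partial_{u_t}j(u_t,\lambda),\\
0&=(\hat Au_c-\hat L)_\nu-\lambda,\\
0&\in u_\nu+a+N_{\mathbb R^p_+}(\lambda).
\end{aligned}\right\}\tag{2.4}$$

The last inclusion entails $\lambda\in\mathbb R^p_+$.

Now let the data depend on a design variable $\alpha$ from a compact convex set $\mathcal U\subset\mathbb R^d$. We make the following assumption.

**(H)** *The data $(A(\alpha),L(\alpha),a(\alpha))$ are continuously differentiable on a neighborhood of $\mathcal U$ and admissible for all $\alpha\in\mathcal U$.*

This covers the hypotheses [4, (3.1), (3.2)]. There $a(\alpha)=\alpha$, the number $\gamma_1$ is the constant of uniform positive definiteness, and one can take $\gamma_2=\max_{\mathcal U}\|A(\alpha)\|$.

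With these data, (2.4) is the GE [4, (3.17), (3.18)]. It has the form (1.1), where $G$ is affine in $y$ and

$$Q(y)=\partial_{u_t}j(u_t,\lambda)\times\{0\}\times N_{\mathbb R^p_+}(\lambda).$$

The *control-to-state mapping* $S$ sends $\alpha$ to the set of solutions $(u,\lambda)$ of $(\mathcal P)$.

## 3. Fixed point form of contact problems with Coulomb friction.

For $g\ge0$ let $s_g:\mathbb R^2\to\mathbb R^2$ be the proximal mapping [13] of $g\|\cdot\|$, that is,

$$s_g(x)=(\|x\|-g)^+\frac{x}{\|x\|},\qquad s_g(0)=0.$$

We need two familiar properties:

$$z=s_g(x)\iff x-z\in g\,\partial\|z\|,\tag{3.1}$$

$$\|s_g(x)-s_h(y)\|\le\|x-y\|+|g-h|.\tag{3.2}$$

For $z=0$ both sides of (3.1) say that $\|x\|\le g$, and for $z\neq0$ both say that $x=z+gz/\|z\|$. To check (3.2), let $z=s_g(x)$ and $z'=s_g(y)$. By (3.1) and the monotonicity of the subdifferential, $\|z-z'\|^2\le\langle x-y,z-z'\rangle$, so that $\|z-z'\|\le\|x-y\|$. The remaining bound $\|s_g(y)-s_h(y)\|\le|g-h|$ is clear from the formula.

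Define $R:\mathbb R^n\to\mathbb R^n$ by

$$R(x)_0=x_0,\qquad R(x)_\nu^i=(x_\nu^i)^+,\qquad R(x)_t^i=s_{\mathcal F(x_\nu^i)^-}(x_t^i).\tag{3.3}$$

Thus $R$ moves a penetrating node back to the obstacle and shortens its slip by $\mathcal F$ times the penetration, stopping at zero.

LEMMA 3.1. *Let $\sigma>0$. A pair $(u,\lambda)$ solves $(\mathcal P)$ if and only if $\lambda=r_\nu$ and $w=R(w-\sigma r)$.*

*Proof.* Both assertions contain $\lambda=r_\nu$, so assume this and put $x=w-\sigma r$. The equation $w_0=x_0$ means $r_0=0$. Since $x_\nu^i=w_\nu^i-\sigma\lambda^i$, the equation $w_\nu^i=(x_\nu^i)^+$ is equivalent to (2.2), and it implies $(x_\nu^i)^-=\sigma\lambda^i$. By (3.1), the equation $w_t^i=R(x)_t^i$ then reads $-\sigma r_t^i\in\sigma\mathcal F\lambda^i\partial\|w_t^i\|$, which is (2.3). ∎

LEMMA 3.2. *The mapping $R$ is Lipschitz with constant $\ell=\sqrt{1+\mathcal F^2}$.*

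*Proof.* Let $x,y\in\mathbb R^n$. Fix a contact node, omit its index, and put

$$\tau=\|x_t-y_t\|,\qquad\delta_\pm=|x_\nu^\pm-y_\nu^\pm|.$$

The functions $t^+$ and $-t^-$ are nondecreasing and have sum $t$, so $\delta_++\delta_-=|x_\nu-y_\nu|$. By (3.2) and the Cauchy–Schwarz inequality, the contribution of this node to $\|R(x)-R(y)\|^2$ is at most

$$(\tau+\mathcal F\delta_-)^2+\delta_+^2\le\ell^2(\tau^2+\delta_-^2+\delta_+^2)\le\ell^2\big(\tau^2+|x_\nu-y_\nu|^2\big).$$

Sum over the contact nodes and add $\|x_0-y_0\|^2$. ∎

From now on we set

$$\sigma=\frac2{\gamma_1+\gamma_2},\qquad\theta=\frac{\gamma_2-\gamma_1}{\gamma_2+\gamma_1},\qquad\mathcal F_0=\frac{2\sqrt{\gamma_1\gamma_2}}{\gamma_2-\gamma_1},\tag{3.4}$$

with $\mathcal F_0=\infty$ if $\gamma_1=\gamma_2$. For admissible data the symmetric matrix $I-\sigma A$ has its eigenvalues in $[-\theta,\theta]$, whence $\|I-\sigma A\|\le\theta$. Since $1+\mathcal F_0^2=\theta^{-2}$ when $\theta>0$, the condition $\mathcal F<\mathcal F_0$ says exactly that $\ell\theta<1$.

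PROPOSITION 3.3. *Let $0<\mathcal F<\mathcal F_0$. Then $(\mathcal P)$ has exactly one solution for any admissible data. The solutions $(u,\lambda)$, $(u',\lambda')$ for admissible data $(A,L,a)$, $(A',L',a')$ satisfy*

$$\|u-u'\|+\|\lambda-\lambda'\|\le C\big(\|(A-A')u'\|+\|L-L'\|+\|a-a'\|\big),\tag{3.5}$$

*where $C$ depends only on $\gamma_1$, $\gamma_2$, and $\mathcal F$.*

*Proof.* By Lemma 3.1, $(u,\lambda)$ is a solution if and only if $\lambda=(Au-L)_\nu$ and $u$ is a fixed point of

$$\Phi(v)=R\big((I-\sigma A)v+\sigma L+\tilde a\big)-\tilde a.$$

By Lemma 3.2, $\Phi$ is Lipschitz on $\mathbb R^n$ with constant $\ell\theta<1$. Banach's theorem gives a unique fixed point.

Let $\Phi'$ correspond to the primed data, and put $e=\|(A-A')u'\|+\|L-L'\|$. Then

$$\begin{aligned}
\|u-u'\|&\le\|\Phi(u)-\Phi(u')\|+\|\Phi(u')-\Phi'(u')\|\\
&\le\ell\theta\|u-u'\|+\ell\sigma e+(\ell+1)\|a-a'\|.
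\end{aligned}$$

Absorb the first term on the left. Since also

$$\|\lambda-\lambda'\|\le\|(Au-L)-(A'u'-L')\|\le\gamma_2\|u-u'\|+e,$$

we obtain (3.5). ∎

The theorem of [4] follows by choosing the two sets of data.

THEOREM 3.4. *Assume* (H), *and let $0<\mathcal F<\mathcal F_0$ with $\mathcal F_0$ from* (3.4). *Then $S$ is single-valued and Lipschitz on $\mathcal U$. For every $\bar\alpha\in\mathcal U$, the GE* (2.4) *is strongly regular at $(\bar\alpha,\bar y)$, where $\bar y$ is its unique solution for this design.*

*Proof.* By Proposition 3.3, $S(\alpha)$ is a single pair $(u(\alpha),\lambda(\alpha))$. The data $(A(\alpha),0,0)$ have the solution $(0,0)$, so (3.5) yields $\|u(\alpha)\|\le C(\|L(\alpha)\|+\|a(\alpha)\|)$. Hence $\rho=\sup_{\mathcal U}\|u(\alpha)\|$ is finite. By (3.5) again, for $\alpha,\alpha'\in\mathcal U$,

$$\|S(\alpha)-S(\alpha')\|\le C\big(\rho\|A(\alpha)-A(\alpha')\|+\|L(\alpha)-L(\alpha')\|+\|a(\alpha)-a(\alpha')\|\big).$$

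The continuously differentiable mappings $A,L,a$ are Lipschitz on the compact convex set $\mathcal U$, and therefore so is $S$.

As $G$ is affine in $y$, inclusion (1.2) reads $\xi\in G(\bar\alpha,y)+Q(y)$. For $\xi=(\xi_t,\xi_\nu,\xi_\lambda)$, this is precisely (2.4) with the admissible data

$$\big(A(\bar\alpha),\ L(\bar\alpha)+(0,\xi_t,\xi_\nu),\ a(\bar\alpha)-\xi_\lambda\big).$$

By Proposition 3.3 it has exactly one solution for every $\xi\in\mathbb R^{4p}$. By (3.5) with $A=A'$, this solution is Lipschitz in $\xi$ on all of $\mathbb R^{4p}$. ∎

*Remark* 3.5. The smallness condition [4, (3.16)] is $\mathcal F<\beta\gamma_1/(\|A\|\|T\|)$, where $\beta$ is an inf-sup constant of $\boldsymbol N$. Because $T$ and $\boldsymbol N$ select components, $\|T\|=1$ and the best value of $\beta$ is $1$. With $\gamma_2=\|A\|$ and $\kappa=\gamma_2/\gamma_1$, that condition becomes $\mathcal F<1/\kappa$. Our range is larger, since

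$$\mathcal F_0=\frac{2\sqrt\kappa}{\kappa-1}>\frac2{\sqrt\kappa}>\frac1\kappa.$$

Both bounds depend on the mesh, and we claim nothing about the continuous problem.

*Remark* 3.6. Although we did not need it, the contraction property of the given-friction iteration [4, Theorem 3.8] also follows from (3.2). For a slip bound $g\in\mathbb R^p_+$, replace $\lambda^i$ by $g^i$ in (2.3), and replace the threshold in (3.3) by $\sigma\mathcal Fg^i$. Lemma 3.1 holds with the same proof. The modified $R$ is nonexpansive, so this problem has a unique solution. For two slip bounds and the same data, (3.2) gives

$$\|u-u'\|\le\theta\|u-u'\|+\sigma\mathcal F\|g-g'\|.$$

Since $1-\theta=\sigma\gamma_1$, we get $\|\lambda-\lambda'\|\le\gamma_2\|u-u'\|\le\kappa\mathcal F\|g-g'\|$. Thus $g\mapsto\lambda$ is a contraction for $\mathcal F<1/\kappa$.

## 4. An example.

It is well known that large friction can destroy uniqueness even with one contact node; see Klarbring [9] and, for a recent analysis, [2]. We choose the matrix in this classical example so that it matches (3.4).

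PROPOSITION 4.1. *Let $0<\gamma_1<\gamma_2$ and $\mathcal F\ge\mathcal F_0$. There are admissible data with $n=3$ and $p=1$ for which the solution set of $(\mathcal P)$ contains a nondegenerate segment.*

*Proof.* Put $k=1/(\sigma\ell^2)$. With the normal component listed last, take

$$A=k\begin{bmatrix}\mathcal F^2&0&-\mathcal F\\0&1+\mathcal F^2&0\\-\mathcal F&0&2+\mathcal F^2\end{bmatrix},\qquad L=k\begin{bmatrix}\mathcal F^2\\0\\-\mathcal F\end{bmatrix},\qquad a=0.$$

The eigenvalues of $A$ are $k\ell^2=1/\sigma$ and $k(\ell^2\pm\ell)=(1\pm1/\ell)/\sigma$. Since $\mathcal F\ge\mathcal F_0$ means $1/\ell\le\theta$, they lie in $[(1-\theta)/\sigma,(1+\theta)/\sigma]=[\gamma_1,\gamma_2]$.

For $\eta\in[0,1]$ let $u=(\eta,0,0)$ and $\lambda=k\mathcal F(1-\eta)\ge0$. Then $r=(-\mathcal F\lambda,0,\lambda)$, $w_\nu=0$, and $(1,0)\in\partial\|w_t\|$. Hence (2.1)–(2.3) hold. ∎

If these data are taken independent of $\alpha$, strong regularity fails at every point of the segment, because none of these solutions is isolated. So $\mathcal F_0$ is the largest threshold for which Theorem 3.4 holds for all data satisfying (H). A particular finite element matrix may, of course, allow a larger one.
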